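# On the undecidability of finite convergence of the explicit exchange method for semi-infinite programming problems with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit exchange method solves a convex semi-infinite program by adding a violated constraint, solving the new subproblem, and deleting the constraints with zero multipliers. We prove that its finite termination, in exact arithmetic, is undecidable. There is one linear semi-infinite program over a product of second-order cones on which the method, at a fixed tolerance, simulates a universal machine however the violated constraints are chosen. The program has rational piecewise quadratic coefficients, a Slater point and a unique solution. The input of the machine is encoded in the initial index set. For this program, termination under some choice of constraints is $\Sigma^0_1$-complete, and termination under all choices is $\Pi^1_1$-complete. Hence no recursively enumerable family of sufficient conditions captures the latter property. When a most violated constraint is always chosen, termination is also undecidable with linear programming subproblems and a one-dimensional index set, and for a continuously differentiable convex problem in two variables. With one variable the method always terminates under the standard assumptions.

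**Key words.** semi-infinite programming, exchange method, finite termination, second-order cone, undecidability

**Mathematics Subject Classification:** 90C34, 90C25, 03D35

## 1 Introduction

This paper concerns the convex semi-infinite program with second-order cone constraints

$$\text{(SOCCSIP)}\qquad \begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& x\in\mathcal K,\quad c(x,s)\le 0\quad\forall s\in\Omega.\end{array}\tag{1.1}$$

The index set $\Omega$ is a compact subset of a Euclidean space. The functions $f$ and $c$ are continuously differentiable, and $f$ and all $c(\cdot,s)$, $s\in\Omega$, are convex. The cone $\mathcal K\subset\mathbb R^n$ is a product of second-order cones $\mathcal K^l=\{(x_1,\tilde x)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|\tilde x\|\}$, where $\mathcal K^1=\mathbb R_+$.

An exchange method replaces $\Omega$ by a finite set and adds violated indices to it. If nothing is deleted, a compactness argument gives termination at every tolerance $\eta>0$ [5, 12], but the subproblems keep growing. Deletion has therefore been studied since the work of Topkis [20] and of Eaves and Zangwill [7]. The guarantees usually rest on strict convexity, on regularization [4, 17], or on a modified exchange rule [15].

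The explicit method of Lai and Wu [14] keeps only the indices with positive multipliers. Hayashi and Wu [9] adapted it to linear problems over second-order cones. Hayashi, Zhang and Wu [10] treated (1.1), allowing any index violated by more than $\eta$ to enter. They proved finite termination when $f$ or all $c(\cdot,s)$ are strictly convex. Otherwise they need nondegeneracy bounds that hold uniformly along the run (their Assumption C). This is a hypothesis on the iterates, and it leaves open which inputs make the method stop.

The main goal of this paper is to show that this question has no effective answer. All results assume exact arithmetic. In each of the following, the problem is fixed, has rational data, a Slater point and a unique solution, and only the initial index set varies.

- **Arbitrary choice of indices** (Theorems 4.1 and 4.2). On a problem with $f$ and $c(\cdot,s)$ affine and $\Omega\subset\mathbb R^2$, every run with $\eta=1$ from a suitable initial set simulates a universal machine. Termination is therefore undecidable for every selection rule. Termination under all choices, which is the form of conclusion sought in [10], is $\Pi^1_1$-complete.
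- **Linear programming subproblems** (Theorem 4.3). With most violated indices, termination is undecidable for a linear problem with $\mathcal K=\mathbb R^n_+$ and $\Omega\subset\mathbb R$. On the runs used, the method is Kelley's cutting-plane method with deletion, applied to finitely many convex quadratic constraints.
- **Two variables** (Theorem 4.4). With most violated indices, termination is undecidable for a problem with $n=2$ and piecewise polynomial $c$. This is the smallest possible dimension.

In all the simulations, each subproblem has a unique solution, unique multipliers and strict complementarity. A simulating run either returns the exact optimum or stays a fixed distance from feasibility forever. The first two results persist when deletion is delayed by any fixed number of iterations, with a problem that depends on the delay.

The closest earlier results known to us show that the simplex method can encode NP-hard and PSPACE-hard computations [1, 6, 8]. Those runs are finite, so all questions about them are decidable. Turing completeness is known for certain learning dynamics in games [2]. We borrow three standard devices: storing a counter $N$ as $2^{-N}$ (cf. [11]), storing words as digits moved by piecewise affine maps [13], and obtaining $\Pi^1_1$-hardness from unbounded choice [3].

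What is new is the realization of these devices in a convex optimization method whose objective values are monotone and bounded. The retained constraints serve as memory. Each of them can be satisfied in a second way at a tiny extra cost. A later constraint forces this second way, so the old one becomes slack and is deleted. The extra costs are summable.

Section 2 collects preliminaries. Section 3 states the algorithm and introduces the notation for the simulations. Section 4 contains the theorems and their proofs.

## 2 Preliminaries

We write $V^*$ for the optimal value of (1.1). For a finite set $E\subset\Omega$, CSOCP$(E)$ is problem (1.1) with $E$ in place of $\Omega$. The standing assumption of [10] is the following.

**Assumption A** (i) *The solution set of* (1.1) *is nonempty and compact.* (ii) $\inf_{\mathcal K}f<V^*$. (iii) *Some* $\bar x\in\mathcal K$ *satisfies* $c(\bar x,s)<0$ *for all* $s\in\Omega$.

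A finite set $\Omega_0\subset\Omega$ is *admissible* if $f$ is level-bounded on the feasible set of CSOCP$(\Omega_0)$ and the optimal value of that problem exceeds $\inf_{\mathcal K}f$.

We call CSOCP$(E)$ *regular* if its solution $x$ and its multipliers are unique and strictly complementary. The last condition means that every tight constraint has a positive multiplier, and that $x$ plus the gradient of the Lagrangian lies in $\operatorname{int}\mathcal K$.

We identify $\mathcal K^3$ with the positive semidefinite $2\times2$ matrices through

$$X=\frac12\begin{pmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{pmatrix},\qquad \operatorname{tr}X=x_1.$$

Define

$$\Pi(u):=\frac1{1+u^2}\begin{pmatrix}1&u\\u&u^2\end{pmatrix},\qquad D(X;v,\lambda):=(v,-\lambda)\,X\,(v,-\lambda)^\top .$$

The function $D$ is linear in $X$. For $X\in\mathcal K^3$,

$$0\le D(X;v,\lambda)\le(v^2+\lambda^2)\operatorname{tr}X,\qquad D(\Pi(u);v,\lambda)=\frac{(v-\lambda u)^2}{1+u^2}.\tag{2.1}$$

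Each of our index sets is a finite union of disjoint compact pieces, and $c$ is given by a $C^1$ formula on each piece. Cutoff functions in $s$ extend $c$ to a $C^1$ function on the whole space.

We next recall some computability theory [16, 18]. The class $\Sigma^0_1$ consists of the recursively enumerable sets. A set is in $\Pi^1_1$ if it is defined by a universal quantifier over functions $\mathbb N\to\mathbb N$ followed by an arithmetical formula. Completeness refers to computable many-one reductions. A $\Sigma^0_1$-complete set is undecidable, and a $\Pi^1_1$-complete set is not even arithmetical.

A *counter machine* has counters $N_1,\dots,N_d\in\mathbb N$ and finitely many locations, including a start location and one halting location. Every nonhalting location carries one of these instructions:

- *increment*: add 1 to $N_r$ and go to $\ell'$;
- *branch*: if $N_r=0$, go to $\ell'$; otherwise subtract 1 from $N_r$ and go to $\ell''$;
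- *guess*: add an arbitrary natural number to $N_r$ and go to $\ell'$.

**Theorem 2.1** *There are a $\Sigma^0_1$-complete set $H$, a $\Pi^1_1$-complete set $H^*$ and a counter machine $U$ with the following properties.*

(a) *On input $(0,e,0,\dots,0)$, the machine never guesses, and it halts if and only if $e\in H$.*

(b) *On input $(1,e,0,\dots,0)$, all its computations halt if and only if $e\in H^*$.*

**Proof.** Counter machines without guesses compute all partial recursive functions [16]. This gives (a). By Kleene's normal form [18, Chap. 16], there is a decidable predicate $P$ such that $e\in H^*$ if and only if every $g:\mathbb N\to\mathbb N$ satisfies $P(e,g(0),\dots,g(l))$ for some $l$. In case (b), the machine guesses $g(0),g(1),\dots$ in turn and halts as soon as $P$ holds. ∎

A *queue machine* has a finite control and stores a word. In a nonhalting control state it removes the first letter, appends a word and changes state. The appended word and the new state depend only on the old state and the removed letter.

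Such a machine can simulate any Turing machine by rotating the tape contents together with an end marker (cf. the tag systems in [16, Chap. 14]). So there is a queue machine whose halting problem is $\Sigma^0_1$-complete. We may assume that every appended word has length at least two: add a blank letter that leaves the state unchanged, and append two extra blanks in every step.

## 3 The explicit exchange method and the simulating problems

We state the algorithm with a *patience* $W\ge1$. The method of [10] is the case $W=1$.

**Algorithm 1**

**Step 0.** *Take an admissible set $\Omega_0$, a finite set $E_0$ with $\Omega_0\subset E_0\subset\Omega$, and $\eta>0$. Let $x^0$ solve* CSOCP$(E_0)$. *Set $k:=0$.*

**Step 1.** *If $c(x^k,s)\le\eta$ for all $s\in\Omega$, stop. Otherwise choose $s_{k+1}$ with $c(x^k,s_{k+1})>\eta$, and let $\overline E_{k+1}:=E_k\cup\{s_{k+1}\}$.*

**Step 2.** *Compute a solution $x^{k+1}$ and multipliers of* CSOCP$(\overline E_{k+1})$.

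**Step 3.** *Delete every index outside $\Omega_0$ that was present with multiplier zero in each of the last $W$ subproblems. Call the remaining set $E_{k+1}$, increase $k$, and return to Step 1.*

A run is *greedy* if $s_{k+1}$ always maximizes $c(x^k,\cdot)$. Fix the problem, $\Omega_0$, $\eta$ and $W$. A *start* is a set $E_0$ as in Step 0 that consists of rational points. We write

- $\mathcal T_\exists$ for the starts from which some run stops;
- $\mathcal T_g$ for the starts from which some greedy run stops;
- $\mathcal T_\forall$ for the starts from which every run stops.

Next, we introduce the notation shared by Sections 4.2 and 4.3.

Fix $R\ge\max(2,W)$ and registers $0,\dots,R-1$. A *program* is a finite set of locations, one of which is halting. Every other location $\ell$ has a register $r(\ell)$ and a list of *moves*. A move consists of an operation and a successor location.

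A *state* is a pair $q=(j,\ell)$, where $j\in\mathbb Z/4R\mathbb Z$ is its *class*. It belongs to register $j\bmod R$. For nonhalting $\ell$, the arcs leaving $(j-1,\ell)$ are as follows.

- If $j\not\equiv r(\ell)\pmod R$, there is one arc, to $(j,\ell)$, with the operation *keep*.
- If $j\equiv r(\ell)\pmod R$, each move with successor $\ell'$ gives an arc to $(j,\ell')$ with the operation of that move.

These arcs have class $j$ and act on register $j\bmod R$. No arc leaves a halting state. A path thus visits the registers cyclically, and each location waits for its own register.

Every program contains a loading location $\ell_*$ with register 0 and the single move (keep, start location). The *initial path* is

$$(-R,\ell_*),\ (1-R,\ell_*),\ \dots,\ (-1,\ell_*),\ (0,\text{start location}).$$

The variable $x$ consists of two scalars $z,w\ge0$ and one cone block for each state $q$. The first coordinate of that block is its *mass* $m_q$. Let $M_j$ be the total mass of class $j$, and let $M_{\rm halt}$ be the total mass of the halting states. The objective and two isolated constraints are

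$$f(x):=\sum_qm_q+3Rz+w,\qquad c(x,s_{\rm perm}):=1-w,\qquad c(x,s_{\rm halt}):=1+M_{\rm halt}-z.\tag{3.1}$$

The set $\Omega_0:=\{s_{\rm perm}\}$ is admissible.

Put $\delta:=1/20$. For an arc $a:p\to q$ of class $j$ with a parameter $b\in(1,4/3]$, define

$$\begin{aligned}
\pi_a(x)&:=(M_{j-1}-m_p)+M_{j-1-R}+(M_j-m_q)+M_{j+2R},\\
\alpha_a(x)&:=1-m_q-M_{j+R}-\delta\pi_a(x)-2z,\\
\beta_a(x)&:=(b-1)(1-M_{j-R})-b\,m_q-(b-\tfrac12)M_{j+R},\\
g_a(x,\sigma)&:=\alpha_a(x)+\sigma\beta_a(x)-b\sigma^2 .
\end{aligned}\tag{3.2}$$

The remaining constraints will be modifications of the functions $g_a(\cdot,\sigma)$. The term $\pi_a$ prevents an arc from being selected out of turn. Note that

$$\max_{\sigma\in\mathbb R}g_a(x,\sigma)=\alpha_a(x)+\frac{\beta_a(x)^2}{4b},\qquad\frac{(b-1)^2}{4b}\le\frac1{48}.\tag{3.3}$$

Let $x^*$ be the point with all blocks zero and $z=w=1$. It is the only minimizer of $f$ on $\mathcal K$ under the two constraints in (3.1), and $f(x^*)=3R+1$. By (3.3), $g_a(x^*,\sigma)\le-47/48$ for all $a$ and $\sigma$.

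## 4 Termination analysis

### 4.1 Some technical propositions

Let $J_k:=\{k-R+1,\dots,k\}$. A *window* is a path of arcs $a_i:q_{i-1}\to q_i$, $i\in J_k$, with $q_i$ of class $i$. The states $q_i$, $i\in J_k$, and their classes are called *occupied*. Each register has exactly one occupied state.

A point $x\in\mathcal K$ *lies on the window* if $z=0$, $w=1$, all unoccupied states have mass zero, and

$$m_{q_i}=1-t_i,\qquad 0<t_i\le 1/100\qquad(i\in J_k).$$

**Proposition 4.1** *Let $x$ lie on a window, and let $a$ be an arc with parameter $b$.*

(a) *If $a$ leaves $q_k$, then $g_a(x,\sigma)=1+\sigma\big((b-1)t_{k+1-R}-b\sigma\big)$.*

(b) *If $a$ does not leave $q_k$, then $g_a(x,\sigma)\le0.98$ for all $\sigma\in\mathbb R$. If the head of $a$ is occupied, the bound improves to $0.26$.*

(c) *If $a=a_i$ with $i\in J_k$, then $g_a(x,\sigma)=(1+b\sigma)(t_i-\sigma)$. This identity does not need the bounds on the $t_l$.*

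(d) *If $a$ has class $i-R$ with $i\in J_k$, and $\sigma\ge4t_i$, then $g_a(x,\sigma)\le-\sigma/4$.*

*In all cases $|\beta_a(x)|\le1$.*

**Proof.** Let $a:p\to q$ have class $j$. Exactly one of the classes $j-R$, $j$, $j+R$, $j+2R$ is occupied.

(a) Here $j=k+1$ and $p=q_k$. The classes $j-R$ and $j-1$ are occupied, and class $j-1-R$ is not. Hence $\pi_a=0$, $\alpha_a=1$ and $\beta_a=(b-1)t_{k+1-R}$.

(b) Suppose first that $q$, or a state of class $j+R$, is occupied, with mass $1-t$. Then $\alpha_a\le t$, and $\beta_a$ equals $-1+bt$ or $-\frac12+(b-\frac12)t$. By (3.3), $g_a\le0.01+0.25$.

In the remaining cases $0\le\beta_a\le b-1$, and we claim that $\pi_a\ge0.99$. This is clear if the occupied state has class $j$ or $j+2R$. Otherwise $j-R$ is the class of some $q_i$ with $i\in J_k$. If $i>k-R+1$, then class $j-1-R$ is occupied. If $i=k-R+1$, then $q_k$ has class $j-1$ and differs from $p$. This proves the claim, and (3.3) gives $g_a\le1-0.99\delta+1/48<0.98$.

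(c) If $i>k-R+1$, then $p$ is occupied. If $i=k-R+1$, the occupied state in the register of $p$ has class $j-1+R$. In both cases $\pi_a=0$ and $M_{j\pm R}=0$. Hence $g_a=(1+b\sigma)(1-\sigma-m_q)$.

(d) We have $M_{j+R}=1-t_i$ and $m_q=M_{j-R}=0$. Therefore

$$g_a\le t_i-\sigma/2+\sigma\big((b-\tfrac12)t_i-b\sigma\big)\le-\sigma/4 .$$

The bound on $\beta_a$ follows from the values found in (a) and (b). ∎

The next proposition gives the coefficients needed to solve the subproblems.

**Proposition 4.2** *Fix a window and numbers $0<\sigma_l\le1/100$, $l\in J_k$. Let $i\in J_k$, and let $i^+$ be its cyclic successor in $J_k$. Among the functions $g_{a_l}(\cdot,\sigma_l)$, $l\in J_k$, the masses of register $i\bmod R$ occur only for $l=i$ and $l=i^+$. With $b$ the parameter of $a_i$, their coefficients are as follows.*

| state | coefficient for $l=i$ | coefficient for $l=i^+$ |
|---|---|---|
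| $q_i$ | $-(1+b\sigma_i)$ | $0$ |
| any state of class $i+R$ | $-(1+b\sigma_i)+\sigma_i/2$ | $0$ |
| any other state of the register | in $[-\delta,0]$ | in $[-\delta,0]$ |

**Proof.** The middle column follows from (3.2) and $(b-1)\sigma_i\le\delta$. For $l=i^+$, these masses occur only in the first two terms of $\pi_{a_l}$. If $i<k$, those terms involve class $i$ without $q_i$, and class $i-R$. If $i=k$, they involve only the classes $i-R$ and $i-2R$. Modulo $4R$, none of these sets contains $q_i$ or a state of class $i+R$. ∎

We also need upper bounds on the complexity of termination.

**Proposition 4.3** *Suppose that Assumption* A *holds, that $\eta$ is rational, and that $f$, $\Omega$ and the restriction of $c$ to $\mathbb R^n\times\Omega$ are semialgebraic over $\mathbb Q$. Then $\mathcal T_\exists,\mathcal T_g\in\Sigma^0_1$ and $\mathcal T_\forall\in\Pi^1_1$. Moreover, given a start and $k$, one can decide whether all runs stop within $k$ iterations.*

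**Proof.** Every subproblem has a solution and multipliers, by level-boundedness and the Slater condition. Fix a start and $k$. The statement that given points, multipliers and indices form the first $k$ iterations of a run is a first-order formula over the real field. Indeed, Step 2 is a saddle point condition and Step 3 is a finite case distinction. Greediness and stopping are also first-order conditions.

Tarski's theorem [19] now gives the first and last assertions. An infinite run exists if and only if there is a real sequence whose initial parts satisfy a computable list of quantifier-free formulas. This is a $\Sigma^1_1$ statement, so $\mathcal T_\forall\in\Pi^1_1$. ∎

### 4.2 Undecidability for an arbitrary choice of indices

Let $\mathcal M$ be a counter machine with $d$ counters, and let $R\ge\max(2,d+1,W)$. Register $r\ge1$ represents $N_r$, where $N_r=0$ for $r>d$. Register 0 is used for guessing. We translate each instruction on $N_r$ as follows.

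- An increment has register $r$ and the move (up, $\ell'$).
- A branch has register $r$ and the moves (zero, $\ell'$) and (down, $\ell''$).
- A guess has register 0 and the move (reset, $\ell_1$). The new location $\ell_1$ has register 0 and the moves (keep, $\ell'$) and (down, $\ell_2$). The new location $\ell_2$ has register $r$ and the move (up, $\ell_1$).

Each state has a block $X_q\in\mathcal K^3$, so that $m_q=\operatorname{tr}X_q$. Every arc has $b=4/3$. An arc $a$ contributes the indices $(a,v,\sigma)$ with $0\le\sigma\le1$ and $v$ in the following range.

| operation | keep | up | down | zero | reset |
|---|---|---|---|---|---|
| factor $\lambda$ | $1$ | $1/2$ | $2$ | $1$ | none |
| range of $v$ | $[0,\frac32]$ | $[0,\frac32]$ | $[0,\frac32]$ | $[\frac34,\frac32]$ | $4\sigma\le v\le1$ |

For $a:p\to q$ of class $j$, put

$$c(x,(a,v,\sigma)):=g_a(x,\sigma)+\delta D(X_q;v,1)-\delta\sum_{q'\text{ of class }j-R}D(X_{q'};v,\lambda).\tag{4.1}$$

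The sum is omitted for reset arcs. The middle term writes the new value $v$, and the sum compares $v$ with the old value.

Let $\Omega\subset\mathbb R^2$ consist of disjoint integer translates of these polygons and two further integer points $s_{\rm perm}$ and $s_{\rm halt}$. Then $c$ is affine in $x$. On each polygon it is a rational polynomial of degree at most two in $s$.

All constraints (4.1) are slack at $x^*$, and $2x^*$ is a Slater point. So $x^*$ is the unique solution, $V^*=3R+1$, and Assumption A holds.

**Proposition 4.4** *Let $s_i=(a_i,v_i,\sigma_i)$, $i\in J_k$, be indices along a window, with $0<\sigma_i\le1/100$. Let $x$ be the point on the window with $X_{q_i}=(1-\sigma_i)\Pi(v_i)$. Suppose that $E$ consists of $s_{\rm perm}$, these indices, and finitely many indices slack at $x$. Then* CSOCP$(E)$ *is regular and has the solution $x$. The multiplier of $s_i$ is $\nu_i=1/(1+b\sigma_i)$.*

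**Proof.** By Proposition 4.1(c) and (2.1), $c(x,s_i)=0$ for $i\in J_k$. Consider

$$L:=f+c(\cdot,s_{\rm perm})+\sum_{i\in J_k}\nu_i\,c(\cdot,s_i)=\text{const}+\sum_q\operatorname{tr}(Z_qX_q)+\zeta z .$$

Here $\zeta\ge3R-2R>0$. Proposition 4.2 and (2.1) give

$$\begin{aligned}
Z_{q_i}&=\nu_i\delta\,(v_i,-1)^\top(v_i,-1),\\
Z_q&=(\nu_i\sigma_i/2)\,I&&\text{for $q$ of class $i+R$},\\
Z_q&\succeq(1-2\delta-\tfrac{25}4\delta)\,I&&\text{for all other }q .
\end{aligned}$$

So $x$ minimizes $L$ on $\mathcal K$, and every feasible $y$ satisfies $f(y)\ge L(y)\ge L(x)=f(x)$.

Suppose that equality holds. Then $y$ has $z=0$, its unoccupied blocks vanish, and its block at $q_i$ is a multiple of $\Pi(v_i)$. Also, the constraints $s_{\rm perm}$ and $s_i$ are tight at $y$. Proposition 4.1(c) then gives $y=x$.

For any multipliers, the slack indices have multiplier zero. Complementarity in the block $q_i$ forces $\nu_i=1/(1+b\sigma_i)$, and complementarity in $w$ forces the multiplier 1 for $s_{\rm perm}$. Strict complementarity follows from the displayed matrices. ∎

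**Proposition 4.5** *Let $x$ be as in Proposition 4.4, and put $(u,t):=(v_{k+1-R},\sigma_{k+1-R})$. If $q_k$ is halting, then $s_{\rm halt}$ is the only index with $c(x,s)>1$. Otherwise, $c(x,s)>1$ holds exactly for the indices $s=(a,v,\sigma)$ such that $a$ leaves $q_k$ and*

$$c(x,s)-1=\frac{\sigma(t-4\sigma)}3-\delta(1-t)\frac{(v-\lambda u)^2}{1+u^2}>0 .\tag{4.2}$$

*Such an index satisfies*

$$0<\sigma<t/4,\qquad|v-\lambda u|<2t .\tag{4.3}$$

*For reset arcs, the expressions containing $\lambda$ are omitted.*

**Proof.** Only $q_k$ can be halting, because no arc leaves a halting state. Hence $c(x,s_{\rm halt})>1$ if $q_k$ is halting, and $c(x,s_{\rm halt})=1$ otherwise.

The middle term in (4.1) vanishes unless the head is occupied, and it is at most $13\delta/4$. The last term is nonpositive. So Proposition 4.1(b) excludes all arcs that do not leave $q_k$.

For an arc leaving $q_k$, Proposition 4.1(a) and (2.1) give the identity in (4.2). Positivity forces $0<\sigma<t/4$. Since $\sigma(t-4\sigma)/3\le t^2/48$, it also forces

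$$(v-\lambda u)^2<\frac{t^2}{48}\cdot\frac{13/4}{0.99\,\delta}<4t^2 .\qquad∎$$

For an input $N=(N_1,\dots,N_d)$, put $\bar N:=\max_rN_r$, $N_0:=0$ and $\tau:=2^{-\bar N}/100$. The start $E_0(N)$ consists of $s_{\rm perm}$ and the indices

$$s_i:=(a_i,\ 2^{-N_{i\bmod R}},\ \tau),\qquad i\in J_0,$$

along the initial path.

**Theorem 4.1** *Apply Algorithm 1 with patience $W$ and $\eta=1$ to the problem above, from the start $E_0(N)$.*

(a) *Every run executes a computation of $\mathcal M$ on input $N$, and every such computation is executed by some run.*

(b) *A run stops if and only if its computation halts, and it then returns $x^*$. In an infinite run, $f(x^k)<V^*-2R$ and $\max_sc(x^k,s)>1$ for all $k$.*

(c) *Every subproblem in every run is regular.*

(d) *If the computation on $N$ never guesses, the greedy run is unique and is the same for all $\eta\in(0,1]$.*

**Proof.** We first show by induction that, until $s_{\rm halt}$ is selected, the indices $s_i$ follow a path and $x^k$ is the point of Proposition 4.4 for the last $R$ of them. This holds for $k=0$.

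Suppose that it holds up to $k-1$. By Proposition 4.5, $s_k$ extends the path and $0<\sigma_k<\sigma_{k-R}/4$. An index $s_i$ has a positive multiplier while it belongs to the window, and multiplier zero from subproblem $i+R$ on. Since $W\le R$, it is deleted before subproblem $i+2R$. Hence

$$\Omega_0\cup\{s_i\mid i\in J_k\}\ \subset\ \overline E_k\ \subset\ \Omega_0\cup\{s_i\mid k-2R<i\le k\}.$$

At the point of Proposition 4.4, each index $s_{i-R}$ with $i\in J_k$ and $i\ge1$ is slack. This follows from Proposition 4.1(d), because the head of its arc is unoccupied. Proposition 4.4 completes the induction and gives regularity. It also gives $f(x^k)<R+1=V^*-2R$.

If a halting state is reached, $s_{\rm halt}$ must be selected. The next subproblem has the solution $x^*$. It is regular, with multipliers $1$ and $3R$ for $s_{\rm perm}$ and $s_{\rm halt}$. The algorithm then stops.

We next determine which arcs can be selected. Consider a register $r\ge1$ that has been updated $h$ times. Let $(u,t)$ be the values of $(v,\sigma)$ in its latest index, and let $N_r$ be the current value of the counter. We claim that

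$$t\le\tau4^{-h},\qquad0\le N_r\le\bar N+h,\qquad|2^{N_r}u-1|\le0.08\,(1-2^{-h}).\tag{4.4}$$

This holds for $h=0$. Let the next update use the factor $\lambda$, and define $N'$ by $2^{-N'}=\lambda2^{-N_r}$. By (4.3),

$$|2^{N'}v-2^{N_r}u|<2^{N'+1}t\le2^{\bar N+h+2}\,\tau4^{-h}=0.04\cdot2^{-h}.$$

Thus $|2^{N'}v-1|\le0.08\,(1-2^{-h-1})$. A down arc with $N_r=0$ would need $v>1.84$. A zero arc with $N_r\ge1$ would need $v<0.54$. Neither value is in the allowed range. So only operations that are legal for the counter can be selected, and (4.4) persists.

Conversely, for a legal operation, (4.4) shows that $\lambda u$ is in the allowed range. The pair $(v,\sigma)=(\lambda u,t/8)$ then satisfies (4.2), and it is the unique maximizer on that polygon.

On register 0, keep and reset arcs can always be selected when they leave $q_k$. Consider a guess. After the reset, the register holds $(u,t)$ with $0<4t\le u$. A down move gives

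$$v>2u-2t\ge\tfrac32u,\qquad 4\sigma<t\le v .$$

It is followed by one up move on register $r$, and the program is back at $\ell_1$ before register 0 is visited again. Since $v\le3/2$, only finitely many down moves can occur before the loop is left. On the other hand, any number $L$ of them is possible: reset with $v=2^{-L}$ and a small $\sigma>0$, and then double exactly. So the loop implements the guess instruction.

We have shown that a violated index exists at every nonhalting state and that every instruction is completed in finitely many iterations. This proves (a), (b) and (c).

Without guesses, exactly one arc can be selected at each nonhalting state. The maximum of $c(x^k,\cdot)$ then exceeds 1 and is attained at one index. This proves (d). ∎

We now apply the construction to the machine $U$.

**Theorem 4.2** *For every $W\ge1$ there is one problem* (1.1) *that satisfies Assumption* A *and has the following form: $\mathcal K$ is a product of cones $\mathcal K^3$ and $\mathcal K^1$; $f$ is linear and rational; $\Omega\subset\mathbb R^2$ is a finite union of rational polygons and points; and $c$ is affine in $x$ with rational piecewise quadratic coefficients. For this problem, with $\Omega_0=\{s_{\rm perm}\}$, patience $W$ and $\eta=1$, the following hold.*

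(a) *Every set $\mathcal S$ with $\mathcal T_\forall\subset\mathcal S\subset\mathcal T_\exists$ is undecidable. In particular, termination is undecidable for every selection rule in Step 1.*

(b) *The sets $\mathcal T_\exists$ and $\mathcal T_g$ are $\Sigma^0_1$-complete.*

(c) *The set $\mathcal T_\forall$ is $\Pi^1_1$-complete.*

**Proof.** The map $N\mapsto E_0(N)$ is computable. By Theorems 2.1 and 4.1, the start $E_0(0,e,0,\dots,0)$ lies in $\mathcal T_\forall$ if $e\in H$, and outside $\mathcal T_\exists$ otherwise. So $H$ reduces to every set $\mathcal S$ in (a). Likewise, $E_0(1,e,0,\dots,0)\in\mathcal T_\forall$ if and only if $e\in H^*$. Proposition 4.3 supplies the upper bounds. ∎

**Corollary 4.1** *The following hold in the setting of Theorem 4.2.*

(a) *No computable function of the start bounds the length of the shortest run for all starts in $\mathcal T_\forall$.*

(b) *Every arithmetical sufficient condition for membership in $\mathcal T_\forall$ misses infinitely many members. In particular, for any sound recursively axiomatized theory, there are starts from which all runs stop although the theory does not prove this.*

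(c) *There is a start from which all runs stop but their lengths are unbounded.*

**Proof.** A bound as in (a) would decide $H$ by Proposition 4.3 and its proof. For (b), a set that differs finitely from an arithmetical set is arithmetical, and $\mathcal T_\forall$ is not. The starts for which a given theory proves termination form a $\Sigma^0_1$ set. For (c), the starts with runs of bounded length form a $\Sigma^0_1$ subset of $\mathcal T_\forall$ by Proposition 4.3, so (b) applies. ∎

**Remark** Scaling $c$ gives the same results for any prescribed rational $\eta>0$. One can also fix the start and vary the data instead. To do so, add $R$ isolated indices carrying the constraints $\frac12c(\cdot,s_i)$, $i\in J_0$, and start from them and $s_{\rm perm}$. They are never selected later, because the values (4.1) stay below 2 at all iterates.

The optimization problem itself is trivial: on $\mathcal K$, the constraints (4.1) follow from $z\ge1$. The undecidability is a property of the method.

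### 4.3 Undecidability with linear programming subproblems

For greedy runs, neither curved cones nor the coordinate $v$ is needed. A counter can be stored as a ratio of two values of $\sigma$.

**Theorem 4.3** *For every $W\ge1$ there is one problem* (1.1) *that satisfies Assumption* A *and has the following form: $\mathcal K=\mathbb R^n_+$; $f$ is linear and rational; $\Omega\subset\mathbb R$ is a finite union of rational intervals and points; and $c$ is affine in $x$ with rational piecewise quadratic coefficients. For a fixed admissible $\Omega_0$, patience $W$ and every rational $\eta\in(0,1]$, the set $\mathcal T_g$ is $\Sigma^0_1$-complete.*

*From each start used in the reduction, the greedy run is unique and all its subproblems are regular. It either returns the unique solution or has violation greater than 1 forever.*

**Proof.** Take a counter machine without guesses that halts on $e$ exactly when $e\in H$. Let $R\ge\max(d+2,W)$. Register 0 performs the tests. Register $d+1$, whose counter stays zero, serves as a reference.

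The blocks are now the scalars $m_q\ge0$. Let $\Delta_r(x)$ be 1 minus the total mass of register $r$, and put

$$\theta_r:=\Delta_r-\tfrac34\Delta_{d+1}.$$

Increments are translated as before. A branch on $N_r$ has register 0 and the moves $(\text{test}_r^+,\ell')$ and $(\text{test}_r^-,\ell_1)$. The new location $\ell_1$ has register $r$ and the move (down, $\ell''$).

An arc has the parameter $b=1/(1-2\gamma)$. On register 0 we take $\gamma=1/8$. On the other registers we take $\gamma=1/64$, $1/32$ and $1/16$ for up, keep and down, respectively. For $\sigma\in[-1,1]$, define

$$c(x,(a,\sigma)):=\begin{cases}g_a(x,\sigma)\pm\delta\theta_r(x)&\text{if the operation is test}_r^\pm,\\ g_a(x,\sigma)&\text{otherwise.}\end{cases}\tag{4.5}$$

Place these intervals and the points $s_{\rm perm},s_{\rm halt}$ disjointly in $\mathbb R$. As before, $x^*$ is the unique solution, $2x^*$ is a Slater point, and Assumption A holds.

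Put $\tau:=1/200$. The start consists of $s_{\rm perm}$ and the indices $(a_i,\tau2^{-N_{i\bmod R}})$ along the initial path. We prove the following statements by induction on $k$, until $s_{\rm halt}$ is selected.

1. The indices follow the computation of the machine.
2. The subproblem is regular. Its solution $x^k$ lies on the window, and its tight indices are $s_{\rm perm}$ and $s_i$, $i\in J_k$.
3. After $h$ updates of a register $r\ge1$, its latest value of $\sigma$ is $\tau32^{-h}2^{-N_r}$.
4. Consecutive values of $\sigma$ in register 0 have a ratio in $[1/9,1/7]$.

Suppose that statements 1, 3 and 4 hold up to $k$, and statement 2 up to $k-1$. Write $hR\le k<(h+1)R$. Let $x$ be the point with $z=0$, $w=1$ and no unoccupied mass at which the indices $s_i$, $i\in J_k$, are tight.

By Proposition 4.1(c), $t_i=\sigma_i$ in all registers $r\ge1$. Hence

$$|\theta_r(x)|\le\tau32^{-h}\le\sigma_{hR}.\tag{4.6}$$

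The equation for register 0 then determines $t_{hR}$, with

$$|t_{hR}-\sigma_{hR}|\le\delta\sigma_{hR}.\tag{4.7}$$

So $x$ is uniquely defined and lies on the window.

As in Theorem 4.1, the only other indices that can be present are $s_{i-R}$ with $i\in J_k$ and $i\ge1$. They satisfy $\sigma_{i-R}\ge4t_i$. By Proposition 4.1(d) and (4.6), their values at $x$ are at most $(\delta-\frac14)\sigma_{i-R}<0$.

To prove optimality, give $s_{\rm perm}$ the multiplier 1 and $s_{hR}$ the multiplier $1/(1+b\sigma_{hR})$. The test term of $s_{hR}$, if present, changes the costs of all masses within a register by the same amount. The resulting cost $\rho_r$ in register $r$ lies in $[1-\delta,1+\delta]$, and $\rho_0=1$. Put $\nu_i:=\rho_{i\bmod R}/(1+b\sigma_i)$, with $b$ the parameter of $a_i$.

By Proposition 4.2, the reduced cost is zero at $q_i$ and equals $\nu_i\sigma_i/2$ on class $i+R$. At all other states it is at least $1-\delta-2\delta(1+\delta)>0$. For $z$ it is at least $3R-2R(1+\delta)>0$. Hence $x$ is the unique solution and strict complementarity holds. The equations for the occupied states determine first the multiplier of $s_{hR}$ and then the others. This proves statement 2.

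We now determine the greedy index at $x^k=x$. By Proposition 4.1(b) and (4.6), arcs that do not leave $q_k$ have values below 1. If $q_k$ is halting, the method selects $s_{\rm halt}$ and ends at $x^*$ as before.

Otherwise $c(x^k,s_{\rm halt})=1$. For an arc leaving $q_k$, Proposition 4.1(a) shows that $g_a(x^k,\cdot)$ has the unique maximizer $\sigma=\gamma t_{k+1-R}$, with a value greater than 1.

Two arcs leave $q_k$ only at a test. At that moment all registers $r\ge1$ have been updated equally often. So $\theta_r(x^k)$ is a positive multiple of $2^{-N_r}-3/4$. The two arcs have the same function $g_a(x^k,\cdot)$, and the greedy rule therefore selects $\text{test}_r^+$ exactly when $N_r=0$.

Statements 1 and 3 follow for $k+1$, and statement 4 follows from (4.7). Thus the run stops exactly when the machine halts. Proposition 4.3 completes the proof. ∎

**Remark** By (3.3), maximizing (4.5) over $\sigma\in\mathbb R$ gives a convex quadratic function $G_a(x)$. Its tangent plane at $x^k$ is (4.5) with $\sigma=\beta_a(x^k)/(2b)$, and this value lies in $[-1,1]$. The runs above are therefore runs of Kelley's method [12], with deletion of inactive cuts, on one fixed convex quadratically constrained program. Whether that method stops from a given set of initial cuts is undecidable.

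### 4.4 Undecidability with two variables

The dimensions in Theorems 4.2 and 4.3 are fixed but large. With nonlinear constraints, two variables suffice.

**Theorem 4.4** *There is one problem* (1.1) *that satisfies Assumption* A *and has the following form: $\mathcal K=\mathcal K^2$; $f(x)=x_1$; $\Omega\subset\mathbb R^2$ consists of finitely many rational rectangles and a point; and $c$ is piecewise polynomial with rational coefficients on $\mathbb R^2\times\Omega$. For a fixed admissible $\Omega_0$, $W=1$ and every rational $\eta\in(0,1]$, the set $\mathcal T_g$ is $\Sigma^0_1$-complete. The last paragraph of Theorem 4.3 holds here as well.*

**Proof.** We use the coordinates $\xi=(y,t)$, where $x=(5-t,y)$. Minimizing $f$ means maximizing $t$.

Take the queue machine of Section 2, with control states $0,\dots,Q-1$. Represent its letters by odd digits in a base $B\ge100$. For a word $\omega=d_1\cdots d_L$, put $[\omega]:=\sum_id_iB^{-i}$. Let $\varepsilon:=1/(200Q)$ and $(\zeta_0,\zeta_1,\zeta_2,\zeta_3):=(3,1,-3,-1)$, with subscripts taken modulo 4. The configuration $(q,\omega)$ at time $k$ is encoded by

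$$\xi^k:=\big(\zeta_k+\varepsilon(2q+[\omega]),\ B^{-|\omega|}\big).$$

For each $j$, each state $q$ and each letter $d$, let $\Omega$ contain the rectangle

$$\big\{(\zeta_j+\varepsilon(2q+u),\ \tau)\ \big|\ d/B\le u\le(d+1)/B,\ \ 0\le\tau\le1/B\big\}.$$

These rectangles are disjoint and contain all $\xi^k$. Add the origin as an isolated index with the constraint $1-x_1\le0$. It forms the admissible set $\Omega_0$.

Suppose that $q$ is nonhalting and that, on reading $d$, the machine appends $\omega$ and enters $q'$. On the corresponding rectangle, define

$$y'(s):=\zeta_{j+1}+\varepsilon\big(2q'+Bu-d+B\tau[\omega]\big),\qquad t'(s):=B^{1-|\omega|}\tau .$$

Then $(y'(\xi^k),t'(\xi^k))=\xi^{k+1}$. Moreover, $0\le y'(s)-\zeta_{j+1}\le1/100$ and $t'(s)\le\tau/100$. Put

$$c_1(\xi,s):=\begin{cases}t-t'(s)+t'(s)\,(y-y'(s))^2/100&\text{on nonhalting rectangles},\\ t+\frac12+y^2/100&\text{on halting rectangles},\end{cases}$$

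$$c_2(\xi,s):=2s^\top\xi-\|s\|^2=\|\xi\|^2-\|\xi-s\|^2 .$$

Let $\psi(r)$ equal $0$ for $r\le-\frac14$, $(r+\frac14)^2$ for $|r|\le\frac14$, and $r$ for $r\ge\frac14$. The function $\mu(p,p'):=p+\psi(p'-p)$ is $C^1$, convex and nondecreasing in both arguments. It lies between $\max(p,p')$ and $\max(p,p')+\frac1{16}$, and it equals $\max(p,p')$ when $|p-p'|\ge\frac14$. On the rectangles we set $c:=2\mu(c_1,c_2)$. This function is $C^1$ and convex in $\xi$.

We first determine the greedy index. At a point $\xi=\xi^k$ we have $\|\xi\|^2>0.98$ and $c_1(\xi,s)\le0.7$ for all $s$ in the rectangles. The function $\mu(0.7,\cdot)$ is nondecreasing and is the identity on $[0.95,\infty)$. Hence $c(\xi,\cdot)$ has the unique maximizer $s=\xi$, with value $2\|\xi\|^2>1$.

Next, let $\xi^k$ be nonhalting. For $i=1,2$ we have $2\zeta_k\zeta_{k+i}-\zeta_k^2\le-3$. So, whenever $\xi^{k+i}$ is defined,

$$c_2(\xi^{k+i},\xi^k)<-2,\qquad c_1(\xi^{k+i},\xi^k)\ge-1/100 .$$

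Thus $c(\cdot,\xi^k)=2c_1(\cdot,\xi^k)$ near these points, while $c\ge2c_1$ everywhere. Since $t'(\xi^k)>0$, the point $\xi^{k+1}$ is the unique maximizer of $t$ subject to $c(\cdot,\xi^k)\le0$, with multiplier $1/2$. This constraint is slack at $\xi^{k+2}$, because

$$c_1(\xi^{k+2},\xi^k)\le t'(\xi^k)\Big(\frac1{100}-1+\frac{4.01^2}{100}\Big)<0 .$$

Finally, let $\xi^*:=(0,-\frac12)$. On all rectangles, $c_2(\xi^*,s)\le-0.98$. On nonhalting rectangles, $c_1(\xi^*,s)\le-\frac12$, so those constraints are slack at $\xi^*$. For $s$ in a halting rectangle, $c=2c_1$ near $\xi^*$, and $\xi^*$ is the unique maximizer of $t$ subject to $c(\cdot,s)\le0$. Therefore $\xi^*$ is the unique solution. The point $(0,-1)$ is a Slater point, and Assumption A holds.

All the points $\xi^k$ and $\xi^*$ correspond to points of $\operatorname{int}\mathcal K^2$ at which the permanent constraint is slack. Start from $E_0=\Omega_0\cup\{\xi^0\}$. By the preceding paragraphs, the greedy iterates are $\xi^1,\xi^2,\dots$, all subproblems are regular, and each new index replaces the previous one. If a halting configuration occurs, the next iterate is $\xi^*$ and the run stops. Otherwise the run is infinite. Proposition 4.3 completes the proof. ∎

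### 4.5 Limits of the undecidability results

The classical compactness argument shows that both the second variable and the bounded patience are necessary.

**Proposition 4.6** *Suppose that Assumption* A *holds. Then every run of Algorithm 1 stops if $n=1$. For any $n$, every run stops if the constant $W$ is replaced in iteration $k$ by numbers $W_k\to\infty$.*

**Proof.** All iterates lie in the compact set of feasible points of CSOCP$(\Omega_0)$ with $f\le V^*$. By uniform continuity of $c$, there is $\rho>0$ such that $\|x^j-x^i\|\ge\rho$ whenever $s_{i+1}\in\overline E_j$. If $W_k\to\infty$, an infinite run would contain arbitrarily many pairwise $\rho$-separated points. This is impossible.

Let $n=1$. The feasible set of CSOCP$(\Omega_0)$ is an interval. By admissibility, some point outside it has a smaller objective value than every point in it. So the convex function $f$ is strictly monotone on the interval. Deleting indices with zero multipliers preserves the optimal value, and hence $f(x^k)$ is nondecreasing. The iterates are therefore monotone and bounded, with steps of length at least $\rho$. ∎

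**Remark** Assumption C of [10] asks for uniform positive lower bounds on four quantities: (i) strict complementarity in the cone, (ii) strict complementarity for the retained indices, (iii) the multiplier of the new index, and (iv) the slope of the new constraint at $x^{k+1}$ in the direction of $x^k$.

Let $W=1$. The infinite runs of Theorems 4.1 and 4.3 satisfy (ii) and (iii), because the multipliers exceed $1/2$. They satisfy (iv) by [10, Prop. 4.7], because the constraints are affine. Only the uniformity in (i) fails. Thus [10, Theorem 4.3], which removes (i) for a single second-order cone, does not extend to products of cones. The infinite runs of Theorem 4.4 satisfy (i)–(iii), and only the uniformity in (iv) fails.

Our constructions rely on exact data and on ties that are approached in the limit. They make no claim about generic data or floating-point implementations.
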